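\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.13in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amssymb,amsthm,mathtools,booktabs}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\newcommand{\cP}{\mathcal P}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Gr}{Gr}
\title{How Many Gaussian Error Moments Can a Sketch Match\\ in Randomized SVD? A Hexagonal Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
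\begin{document}
\maketitle

\begin{abstract}
Many sketches have nearly the Gaussian mean error in the randomized SVD on
typical inputs. How far can this agreement go? For real full-rank sketches
of width $\ell\le n/2$, we count how many of the first moments of the
squared Frobenius range-finder error equal their Gaussian values on
\emph{every} input with $n$ columns. Unless the sketch space is uniformly
distributed, this count is one less than a hexagonal number. It equals
$s(2s+3)=0,5,14,27,\ldots$ for an integer $0\le s<\ell/2$, and each of these
values occurs. Thus the Gaussian mean on every input forces the first five
Gaussian moments, and about $\ell^2/2$ moments force the uniform law.
The least Hausdorff dimension of a sketch law with count $s(2s+3)$ is
exactly $2s(n-\ell)$, against $\ell(n-\ell)$ for a Gaussian sketch.
The lower bounds use zonal polynomials, and the matching construction uses
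Riesz products over a division algebra. For target rank and oversampling
both at least two, $2(n-\ell)$ is also the least dimension of a minimax
optimal sketch law. Finally, every non-uniform sketch law has a larger mean
spectral-norm error than the Gaussian on some input.

\par\medskip\noindent
\textbf{Keywords:} randomized SVD, moment matching, zonal polynomials,
Hausdorff dimension, Riesz products.
\end{abstract}

\section{Introduction}\label{sec:intro}

Replacing the Gaussian sketch in the randomized SVD by a quite different
random matrix often changes the error very little \cite{hmt,ew}.
Yang \cite{yang} gave a geometric explanation. If the right singular basis
is Haar distributed and the sketch favors no direction, then the mean error
is close to the Gaussian mean with high probability over the input.
This conclusion is approximate, holds for most inputs, and concerns only
the mean. We ask how much agreement is possible when all three
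qualifications are removed.

A small example shows what can happen. Draw two Gaussian vectors in $\R^7$,
append their octonionic cross product, and apply a random signed permutation
to the coordinates. The resulting three-dimensional sketch space lies in a
set of dimension $8$, whereas a Gaussian sketch space ranges over a manifold
of dimension $12$. Yet on every matrix with seven columns, the squared
Frobenius error has exactly the Gaussian mean, variance, and third, fourth,
and fifth moments. On some matrix, its sixth moment is larger
(Section~\ref{sec:cross}). Why five moments, and why dimension $8$?
We will see that both numbers are optimal, and we determine their
counterparts for every width $\ell\le n/2$.

\subsection{Moment matching on every input}

Throughout, matrices are real, $1\le\ell\le n/2$, and $m\coloneqq n-\ell$.
A \emph{sketch law} is a Borel probability measure $\mu$ on the Grassmannian
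$\Gr(\ell,n)$. It describes the column space $\cS$ of a full-rank
$n\times\ell$ sketch drawn without regard to the input. A Gaussian sketch
gives the uniform law $\nu$. For an input $A$ with $n$ columns and singular
values $\sigma_1\ge\sigma_2\ge\cdots$, the squared and relative errors of
the range finder are
\[
 \cE(A,\cS)\coloneqq\|(I-P_{A\cS})A\|_F^2,\qquad
 \mathcal R_k(A,\cS)\coloneqq\frac{\cE(A,\cS)}{\sum_{i>k}\sigma_i^2},
\]
where $P$ denotes an orthogonal projector, $k$ is the target rank, and the
denominator is assumed positive. The oversampling is $p\coloneqq\ell-k$.

Yang studies the quantities
\[
 D_n\coloneqq\sup_\Sigma\E_V\bigl|\E_\mu\mathcal R_k(\Sigma V^T,\cS)
      -\E_\nu\mathcal R_k(\Sigma,\cS)\bigr|,\qquad
 \rho_n\coloneqq\|\E_\mu P_\cS\|_\op,
\]
with $\Sigma$ diagonal and $V$ Haar on $O(n)$. For fixed $k$ and $p\ge2$,
\cite[Theorem~1.1]{yang} shows that $D_n\to0$ if and only if $\rho_n\to0$,
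and that $D_n\le C_{k,p}\sqrt{\rho_n}$ when $p\ge4$.

To measure stronger agreement, define the \emph{order} of $\mu$ by
\begin{equation}\label{eq:order}
 t(\mu)\coloneqq\sup\bigl\{t\in\Z_{\ge0}:\
 \E_\mu\cE(A,\cS)^j=\E_\nu\cE(A,\cS)^j
 \text{ for all $A$ and all $j\le t$}\bigr\}.
\end{equation}
The first step, $t(\mu)\ge1$, is equivalent to $D_n=0$, the best possible
outcome in Yang's setting. The last step, $t(\mu)=\infty$, says that the
error has the Gaussian distribution on every input. Moreover, the first
moment that fails to match is strictly worse than the Gaussian one on some
input. These facts are explained in Section~\ref{sec:error}.

We also want to know how much randomness a given order requires. With the
metric $\|P_\cS-P_{\cS'}\|_\op$ on the Grassmannian, let
\[
 \dim\mu\coloneqq\inf\{\dim_H Z:\ Z\text{ Borel},\ \mu(Z)=1\},
\]
where $\dim_H$ is Hausdorff dimension. A sketch that depends smoothly on $d$
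real random variables and a discrete seed has $\dim\mu\le d$.
The Gaussian value is $\dim\nu=\ell(n-\ell)$.

\subsection{A characterization by hexagonal numbers}

Let $h_s\coloneqq s(2s-1)$, so that $h_1,h_2,h_3,h_4,\ldots=1,6,15,28,\ldots$
are the hexagonal numbers, and $h_{s+1}-1=s(2s+3)$.

\begin{theorem}\label{thm:main}
Let $1\le\ell\le n/2$, and let $\mu$ be a sketch law on $\Gr(\ell,n)$.

\smallskip\noindent
\textup{(i) Possible orders.} If $\mu\ne\nu$, then $t(\mu)=h_{s+1}-1$ for an
integer $0\le s<\ell/2$. In particular, $t(\mu)\ge h_{\lceil\ell/2\rceil}$
holds only for $\mu=\nu$.

\smallskip\noindent
\textup{(ii) Lower bound on randomness.} Suppose $t(\mu)\ge h_s$ with
$s\ge1$, and put $r\coloneqq\min\{2s,\ell\}$. Then, for all $\cS_0$ and
$\delta>0$,
\begin{equation}\label{eq:ball}
 \mu\{\cS:\|P_\cS-P_{\cS_0}\|_\op\le\delta\}\le C_n\,\delta^{r(n-\ell)}.
\end{equation}
Hence every Borel set of Hausdorff dimension less than $r(n-\ell)$ is
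$\mu$-null.

\smallskip\noindent
\textup{(iii) Sharpness.} For every integer $0\le s<\ell/2$, there is a
sketch law with
\[
 t(\mu)=h_{s+1}-1,\qquad\dim\mu=2s(n-\ell).
\]
There is also a law of order at least $h_{s+1}-1$ that is carried by
countably many smooth submanifolds of dimension $2s(n-2s)$.
\end{theorem}

\paragraph{Discussion.} Moments are matched in blocks. The mean brings four
further moments with it, the sixth moment then brings eight more, and so on.
Each block costs $2(n-\ell)$ dimensions, until the law is forced to be
uniform. Table~\ref{tab:blocks} lists the first cases. At width $8$, for
example, the possible finite orders are $0$, $5$, $14$, and $27$.

\begin{table}[ht]
\centering
\caption{The cost of matching the first $t$ moments on every input, for
$\ell\le n/2$.}\label{tab:blocks}
\smallskip
\begin{tabular}{lcccc}
\toprule
Moments requested, $t$ & $1$--$5$ & $6$--$14$ & $15$--$27$ & $28$--$44$\\
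\midrule
Moments obtained, at least & $5$ & $14$ & $27$ & $44$\\
Widths at which $\mu=\nu$ is forced & $\ell\le2$ & $\ell\le4$ & $\ell\le6$ & $\ell\le8$\\
Least $\dim\mu$ at larger widths & $2(n-\ell)$ & $4(n-\ell)$ & $6(n-\ell)$ & $8(n-\ell)$\\
\bottomrule
\end{tabular}
\end{table}

The hexagonal numbers have a simple origin. Functions of the sketch space
decompose into components indexed by Young diagrams. A component first
affects the error at a moment determined by the boxes $(1,1),(3,2),(5,3),\ldots$
that its diagram contains. The smallest diagram containing the $s$th of
these boxes is a rectangle with $(2s-1)s$ boxes.

\subsection{Implications and extensions}

\noindent\textbf{The cost of exact agreement.}
A sketch of order at least $h_s$ almost surely needs
$\min\{2s,\ell\}(n-\ell)$ scalar multiplications to be applied to one vector
(Corollary~\ref{cor:cost}). In particular, a sketch with the Gaussian error
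distribution on every input needs as many as a Gaussian sketch does.

\medskip\noindent\textbf{Minimax optimal sketches.}
For $k\ge2$ and $p\ge2$, the bound $2(n-\ell)$ holds under a weaker
hypothesis. It suffices that the sketch attain the optimal \emph{worst-case}
mean error found by Epperly and Webber \cite{ew}. This bound is again sharp
(Theorem~\ref{thm:minimax}).

\medskip\noindent\textbf{The spectral norm.}
The freedom in Theorem~\ref{thm:main}(iii) disappears in the spectral norm.
There the mean error on all inputs already determines whether $\mu=\nu$
(Theorem~\ref{thm:spectral}).

\subsection{Relation to previous results}

The closest work is \cite{yang}. Besides the criterion above, it shows that
a sketch law with an atom has unbounded worst-case mean error. Epperly and
Webber \cite[Theorems~3.2--3.3]{ew} prove that rotation-invariant sketches
are minimax optimal in the squared Frobenius norm, following a spectral-norm
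analysis by Witten and Cand\`es \cite{wc}. Derezi\'nski, Liang, Liao, and
Mahoney \cite{dllm} approximate the mean error of sub-Gaussian sketches
under a stable-rank condition. These papers do not determine which sets of
moments can be matched exactly, or at what cost.

A second line of research is integral geometry. The cosine transform on
Grassmannians can fail to be injective \cite{gh,ab}, and the eigenvalues of
its $\alpha$-deformation are known explicitly; see \cite[Theorem~6.1]{ags}.
Matching the mean is a logarithmic variant of this phenomenon, so the mere
existence of non-uniform laws of positive order is to be expected from that
theory. Faifman \cite{faifman} studies the supports of distributions with
restricted spectrum on Grassmannians. Dimension bounds for measures with
Fourier constraints appear in \cite{aw,stolyarov}. Our contribution is the
exact moment thresholds and the sharp dimension at each threshold.

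Several tools are borrowed. The filtration of polynomials by the zeros of
the generalized Pochhammer symbol is due to Faraut and Kor\'anyi
\cite{fk90}. The raising formula \eqref{eq:raise} is known; see \cite{bf}.
Matrix lattices from division algebras are familiar from space--time coding
\cite{srs}, and the antidiagonal construction in Section~\ref{sec:combs} is
Roth's \cite{roth}. Riesz products are classical \cite{zygmund}.

Section~\ref{sec:prelim} collects the preliminaries, and
Section~\ref{sec:proof} proves Theorem~\ref{thm:main}.
Section~\ref{sec:consequences} treats the three topics above and the
cross-product example. Section~\ref{sec:discussion} shows that the first
unmatched moment can keep a fixed gap as $n$ grows, and states the limits of
the results.

\section{Geometry and preliminaries}\label{sec:prelim}

\subsection{The error as a function of the orthogonal complement}\label{sec:error}

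Let $K\coloneqq A^TA$. Let $Q$ and $Q_\perp$ be orthonormal basis matrices of
$\cS$ and $\cS^\perp$, and write $P=QQ^T$ and $P_\perp=I-P$.
If $K\succ0$, the Gram matrix of the residual $(I-P_{A\cS})A$ vanishes on
$\cS$. On $\cS^\perp$ it is the Schur complement
$(Q_\perp^TK^{-1}Q_\perp)^{-1}$. Therefore
\begin{equation}\label{eq:error}
 \cE(A,\cS)=\tr(Q_\perp^TK^{-1}Q_\perp)^{-1},\qquad
 \|(I-P_{A\cS})A\|_\op=\lambda_{\min}(Q_\perp^TK^{-1}Q_\perp)^{-1/2}.
\end{equation}
The same Schur complement gives two expressions for the log-determinant
\begin{equation}\label{eq:logdet}
 f_K(\cS)\coloneqq\log\det(Q^TKQ)=\log\det K+\log\det(Q_\perp^TK^{-1}Q_\perp).
\end{equation}
For any $A$, we have $\cE(A,\cS)=\sum_i\min_{y\in\cS}(e_i-y)^TK(e_i-y)$.
This is the decreasing limit of the errors for $K+\varepsilon I$ as
$\varepsilon\downarrow0$. So it suffices to test \eqref{eq:order} on inputs
with $K\succ0$.

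We will use the rotation average of \cite{ew,yang}. Let $\varphi(A,\cS)$ be a
positive power of either error in \eqref{eq:error}, with $K\succ0$. Then
$V\mapsto\E_\mu\varphi(AV^T,\cS)$ is continuous on $O(n)$, and its Haar mean
is $\E_\nu\varphi(A,\cS)$. Continuity shows that $D_n=0$ is equivalent to
$t(\mu)\ge1$. It also shows that
\begin{equation}\label{eq:onesided}
 \E_\mu\varphi\le\E_\nu\varphi\ \text{ for all such }A
 \quad\Longrightarrow\quad
 \E_\mu\varphi=\E_\nu\varphi\ \text{ for all such }A.
\end{equation}

\subsection{Zonal polynomials}

Partitions $\kappa$ have at most $n$ parts and are identified with their
Young diagrams. The box in row $a$ and column $b$ has \emph{content}
\[
 c(a,b)\coloneqq b-\frac{a+1}2 .
\]
The zonal polynomial $C_\kappa(x_1,\ldots,x_n)$ is symmetric and homogeneous
of degree $|\kappa|$. We write $C_\kappa(X)$ for its value at the eigenvalues
of a matrix $X$. Set
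\[
 \mathsf p\coloneqq\sum_ix_i,\qquad
 L\coloneqq-\sum_i\log(1-x_i),\qquad
 \Phi\coloneqq\sum_i\frac{x_i}{1-x_i}.
\]
We use the following classical facts. For (Z1)--(Z3) see
\cite[Chapter~7]{muirhead}, for (Z4) see \cite[Theorem~6.1]{stanley}, and for
(Z5) see \cite[Chapter~XI]{fk94}.

\begin{itemize}
\item[(Z1)] The $C_\kappa$ form a basis of the symmetric polynomials, and
$\mathsf p^d=\sum_{|\kappa|=d}C_\kappa$. If $\kappa$ has more parts than $X$
has nonzero eigenvalues, then $C_\kappa(X)=0$. If $\kappa$ has at most $k$
parts, then $C_\kappa(I_k)>0$.
\item[(Z2)] For $|x_i|<1$,
$e^{\alpha L}=\sum_\kappa\prod_{\square\in\kappa}(\alpha+c(\square))\,C_\kappa/|\kappa|!$.
\item[(Z3)] The operator
$\mathsf D\coloneqq\sum_ix_i^2\partial_i^2+\sum_{i\ne j}\frac{x_i^2}{x_i-x_j}\partial_i$
has $C_\kappa$ as an eigenfunction, with eigenvalue
$\sum_a\kappa_a(\kappa_a-a)+(n-1)|\kappa|$.
\item[(Z4)] $\mathsf p\,C_\lambda=\sum_{\kappa=\lambda+\square}\pi_{\lambda\kappa}C_\kappa$.
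The sum runs over the partitions obtained by adding one box, and every
$\pi_{\lambda\kappa}$ is positive.
\item[(Z5)] Let $\cP_\kappa$ be the span of the polynomials
$T\mapsto C_\kappa(BT)$ on symmetric $n\times n$ matrices, as $B$ ranges over
symmetric matrices. Under $T\mapsto g^TTg$, $g\in GL_n(\R)$, the spaces
$\cP_\kappa$ are irreducible and pairwise inequivalent.
\end{itemize}

\subsection{What a family of test functions detects}

Call a function of $\cS$ \emph{matched} if it has the same mean under $\mu$
and $\nu$. For $T=P$ or $T=P_\perp$, say that $\cP_\kappa(T)$ is matched if
$q(T)$ is matched for every $q\in\cP_\kappa$.

\begin{lemma}\label{lem:test}
Let $F=\sum_\kappa a_\kappa C_\kappa$ be a symmetric power series that
converges for $|x_i|<1$, and let $T=P$ or $T=P_\perp$. Then $F(BT)$ is
matched for all symmetric $B$ with $\|B\|_\op<1$ if and only if
$\cP_\kappa(T)$ is matched whenever $a_\kappa\ne0$.
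\end{lemma}

\begin{proof}
Let $F_d$ be the part of $F$ of degree $d$. The series $\sum_dF_d(BT)$
converges uniformly in $\cS$. Replacing $B$ by $uB$ and comparing powers of
$u$, we see that the first condition holds exactly when $F_d(BT)$ is matched
for all $d$ and all symmetric $B$.

Now regard $T$ as a free symmetric matrix. The span of the polynomials
$F_d(BT)$ is $GL_n(\R)$-invariant, because $Bg^TTg$ is similar to $gBg^TT$.
It lies in the sum of the $\cP_\kappa$ with $|\kappa|=d$ and $a_\kappa\ne0$.
It contains $F_d(T)$, which has a nonzero component in each of these spaces.
By (Z5), it equals their sum.
\end{proof}

\section{Proof of the hexagonal law}\label{sec:proof}

We first find the components detected by each moment, which gives parts (i)
and (ii). We then turn moment matching into a condition on Fourier
transforms and construct the laws in part (iii).

\subsection{Two expansions}

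The boxes of content zero are $(2b-1,b)$ for $b\ge1$. Let $z(\kappa)$ be the
number of these boxes in $\kappa$; they are the ones with $b\le z(\kappa)$.

\begin{lemma}\label{lem:coeff}
Let $z=z(\kappa)$. The coefficient of $C_\kappa$ in $L^j$ is zero for $j<z$
and nonzero for $j=z$. The coefficient of $C_\kappa$ in $\Phi^j$ is zero for
$j<h_z$ and nonzero for $j=h_z$.
\end{lemma}

\begin{proof}
The product in (Z2) vanishes to order exactly $z$ at $\alpha=0$. Comparing
powers of $\alpha$ proves the first claim.

For the second, let $\mathsf E\coloneqq\sum_ix_i^2\partial_i$. The product
rule gives
\[
 \mathsf D(\mathsf p f)-\mathsf p\,\mathsf Df=2\mathsf Ef+(n-1)\mathsf pf .
\]
Adding the box $(a,b)$ raises the eigenvalue in (Z3) by
$(2b-1-a)+(n-1)=2c(a,b)+(n-1)$. Taking $f=C_\lambda$ and using (Z4), we obtain
\begin{equation}\label{eq:raise}
 \mathsf EC_\lambda=\sum_{\kappa=\lambda+\square}c(\square)\,\pi_{\lambda\kappa}C_\kappa .
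\end{equation}
The function $\Psi\coloneqq(\sum_ix_i/(1-ux_i))^j$ satisfies
$\partial_u\Psi=\mathsf E\Psi$ and equals $\mathsf p^j$ at $u=0$. Hence the
part of $\Phi^j$ of degree $d\ge j$ is $\mathsf E^{d-j}\mathsf p^j/(d-j)!$.
By (Z4) and \eqref{eq:raise}, for $d=|\kappa|$ the coefficient of $C_\kappa$
in $\Phi^j$ is
\begin{equation}\label{eq:chains}
 \frac1{(d-j)!}
 \sum_{\emptyset=\lambda^0\subset\cdots\subset\lambda^d=\kappa}\
 \prod_{i=1}^d\pi_{\lambda^{i-1}\lambda^i}
 \prod_{\square\in\kappa\setminus\lambda^j}c(\square),
\end{equation}
where each chain adds one box at a time.

The empty partition is trivial, so let $z\ge1$. A chain contributes to
\eqref{eq:chains} only if $\lambda^j$ contains the box $(2z-1,z)$. In that
case $\lambda^j$ contains the rectangle $R$ with $2z-1$ rows and $z$ columns,
which has $h_z$ boxes. So the sum vanishes for $j<h_z$. For $j=h_z$, the
contributing chains are those with $\lambda^j=R$, and such chains exist.
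They all carry the same factor $\prod_{\square\in\kappa\setminus R}c(\square)\ne0$,
and their other factors are positive. No cancellation is possible.
\end{proof}

\subsection{Moments come in blocks}

\begin{proposition}\label{prop:equiv}
For every integer $s\ge1$, the following are equivalent.
\begin{itemize}
\item[\textup{(a)}] $t(\mu)\ge h_s$.
\item[\textup{(b)}] $t(\mu)\ge h_{s+1}-1$.
\item[\textup{(c)}] $f_K^j$ is matched for all $K\succ0$ and all $j\le s$.
\item[\textup{(d)}] $\cP_\kappa(P)$ is matched whenever $z(\kappa)\le s$.
\end{itemize}
\end{proposition}

\begin{proof}
Let (d$_\perp$) denote (d) with $P_\perp$ in place of $P$. Scaling $K$
multiplies $\cE$ by a constant and adds a constant to $f_K$. We may therefore
assume that $K^{-1}=I-B$ with $\|B\|_\op<1$. The nonzero eigenvalues of
$BP_\perp$ are those of $Q_\perp^TBQ_\perp$. Thus \eqref{eq:error} and
\eqref{eq:logdet} become
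\[
 \cE=m+\Phi(BP_\perp),\qquad f_K=\log\det K-L(BP_\perp).
\]
The first $t$ powers of $\cE$ are matched exactly when the first $t$ powers
of $\Phi(BP_\perp)$ are. By Lemmas~\ref{lem:test} and~\ref{lem:coeff},
\[
 t(\mu)\ge t\quad\Longleftrightarrow\quad
 \cP_\kappa(P_\perp)\text{ is matched whenever }h_{z(\kappa)}\le t .
\]
For every $t$ with $h_s\le t<h_{s+1}$, the right side is (d$_\perp$). Hence
(a), (b), and (d$_\perp$) are equivalent. The same two lemmas, applied to the
powers of $L$, show that (c) is equivalent to (d$_\perp$).

Alternatively, we may scale so that $K=I-B$ with $\|B\|_\op<1$. Then
$f_K=-L(BP)$, and the two lemmas show that (c) is equivalent to (d).
\end{proof}

The partition with one box gives $\E_\mu P=(\ell/n)I$, the minimizing case
for $\rho_n$. Matching the mean on every input requires in addition all
diagrams that avoid the box $(3,2)$.

\subsection{A small-ball bound}

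\begin{lemma}\label{lem:ball}
Let $r\ge1$, and suppose that $\cP_\kappa(P)$ is matched for every $\kappa$
with at most $r$ parts. Then $W^TPW$ has the same law under $\mu$ and $\nu$
for every $W\in\R^{n\times r}$. If $r\ge\ell$, then $\mu=\nu$.
If $r\le\ell$, then \eqref{eq:ball} holds.
\end{lemma}

\begin{proof}
Let $B=WHW^T$ with $H$ symmetric. By (Z1),
$(\tr BP)^d=\sum_{|\kappa|=d}C_\kappa(BP)$, and only partitions with at most
$r$ parts contribute. So all moments of the bounded variable $\tr(HW^TPW)$
are matched. The first claim follows by Cram\'er--Wold. If $r\ge\ell$, the
same argument applies to every symmetric $B$, because $BP$ has rank at most
$\ell$. Then $P$ itself has the same law under $\mu$ and $\nu$.

Now let $r\le\ell$, and choose $W$ with $r$ orthonormal columns in $\cS_0$.
If $\|P-P_{\cS_0}\|_\op\le\delta$, then $\|P_\perp W\|_\op\le\delta$. The
latter event depends only on $W^TPW$, so we may compute its probability
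under $\nu$.

Let $G$ be an $n\times r$ standard Gaussian matrix. The frame
$U=G(G^TG)^{-1/2}$ is uniform and independent of $G^TG$. Let $U_2$ and $G_2$
be the last $m$ rows of $U$ and $G$. Under $\nu$, $\|P_\perp W\|_\op$ has the
law of $\|U_2\|_\op$. Choose $R$ with $\Pr\{\|G\|_\op\le R\}\ge1/2$. Since
$G_2=U_2(G^TG)^{1/2}$,
\[
 \tfrac12\Pr\{\|U_2\|_\op\le\delta\}\le\Pr\{\|G_2\|_\op\le R\delta\}\le(R\delta)^{rm}.
\]
The last step bounds each of the $rm$ entries of $G_2$ separately.
\end{proof}

A partition with at most $2s$ parts has $z(\kappa)\le s$. Hence
$t(\mu)\ge h_s$ implies the hypothesis of Lemma~\ref{lem:ball} for every
$r\le2s$. This gives \eqref{eq:ball}. Summing \eqref{eq:ball} over a cover
shows that a set of zero $r(n-\ell)$-dimensional Hausdorff measure is
$\mu$-null, which proves part (ii).

If $\mu\ne\nu$, the lemma also gives $t(\mu)<h_{\lceil\ell/2\rceil}$. Let
$s\ge0$ be the largest integer with $h_s\le t(\mu)$. Then $s<\ell/2$, and
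$t(\mu)=h_{s+1}-1$ by Proposition~\ref{prop:equiv}, or trivially if $s=0$.
This proves part (i).

\subsection{The log-determinant sees only low-rank frequencies}

For part (iii) we verify condition (c). Write
$\widehat\eta(\Xi)\coloneqq\int e^{-2\pi i\langle\Xi,\Omega\rangle}d\eta(\Omega)$,
with the Frobenius inner product.

\begin{lemma}\label{lem:fourier}
Let $\eta$ be a finite signed measure on the $n\times\ell$ matrices of rank
$\ell$, with all absolute moments finite. Suppose that $\widehat\eta$ and its
derivatives of order at most $2s\ell$ vanish at every matrix of rank at most
$2s$. Then
\[
 \int f_K(\range\Omega)^j\,d\eta(\Omega)=0
 \qquad\text{for all }K\succ0\text{ and }0\le j\le s.
\]
\end{lemma}

\begin{proof}
The case $j=0$ is $\widehat\eta(0)=0$. Let $K_u\coloneqq(1-u)I+uK$ and
$J_u(\Omega)\coloneqq\det(\Omega^TK_u\Omega)$. Then
\begin{equation}\label{eq:path}
 f_K(\range\Omega)=\int_0^1\frac{\partial_uJ_u(\Omega)}{J_u(\Omega)}\,du,
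 \qquad
 \frac1{J_u(\Omega)}=\frac1{(2\pi)^\ell}\int_{\R^{\ell\times2}}
 e^{-\frac12\tr[(\Omega Y)^TK_u\Omega Y]}\,dY .
\end{equation}
The ratio $\partial_uJ_u/J_u=\tr[(\Omega^TK_u\Omega)^{-1}\Omega^T(K-I)\Omega]$
is bounded uniformly in $u$ and $\Omega$. Substitute the second formula into
the first and take the $j$th power. This writes $f_K^j$ as an integral of
functions
\[
 \Omega\longmapsto q(\Omega)\,g(\Omega Y),
\]
where $q$ is a polynomial of degree at most $2j\ell$, $Y\in\R^{\ell\times2j}$,
and $g$ is bounded and continuous. The integral of their absolute values is
bounded uniformly in $\Omega$, so Fubini's theorem applies.

The image of the measure $q\eta$ under $\Omega\mapsto\Omega Y$ has Fourier
transform $Z\mapsto\widehat{q\eta}(ZY^T)$. This is zero, because $ZY^T$ has
rank at most $2s$ and $\widehat{q\eta}$ is a combination of derivatives of
$\widehat\eta$ of order at most $2s\ell$. Hence each $q(\Omega)g(\Omega Y)$
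has $\eta$-integral zero.
\end{proof}

\subsection{From periodic measures to sketches}

Let $b\ge\ell>r$. An \emph{$r$-comb} on $\R^{m\times b}$ is a positive
locally finite measure that is periodic under a full lattice and has a
Fourier series
\[
 1+\sum_{\Xi\ne0}c_\Xi\,e^{2\pi i\langle\Xi,X\rangle}
 \qquad\text{with}\qquad
 \inf\{\sigma_{r+1}(\Xi):\Xi\ne0,\ c_\Xi\ne0\}>0 .
\]
In words, its nonzero frequencies stay away from the matrices of rank at most
$r$. For $X\in\R^{m\times b}$, let $X'$ consist of the first $\ell$ columns,
and put
\[
 \Omega(X)\coloneqq\begin{pmatrix}I_\ell\\X'\end{pmatrix},\qquad
 \cS(X)\coloneqq\range\Omega(X).
\]

\begin{lemma}\label{lem:comb}
Let $1\le s<\ell/2$, and suppose that a $2s$-comb on $\R^{m\times b}$ is
carried by a $\sigma$-compact set $Z$. Then there are numbers $\delta_i>0$
and a sketch law of order at least $h_{s+1}-1$ carried by
$\bigcup_{i\ge1}\cS(\delta_iZ)$.
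\end{lemma}

\begin{proof}
Split an $n\times\ell$ Gaussian matrix into its top $\ell$ rows $G_1$ and the
rest $G_2$. Then $X'=G_2G_1^{-1}$ has density proportional to
$\det(I+X'^TX')^{-n/2}$. Append $b-\ell$ columns of independent Cauchy
entries. We obtain a continuous density $\phi$ on $\R^{m\times b}$ under
which $\cS(X)$ has law $\nu$, and
\begin{equation}\label{eq:tail}
 \phi(X)\ge c\,(1+\|X\|_F)^{-a}\qquad\text{for some }a,c>0 .
\end{equation}

We claim that $\phi=\sum_{i\ge1}\psi_i$ almost everywhere, where each
$\psi_i$ is a nonnegative Schwartz function with compactly supported Fourier
transform. Fix one such function $\omega$ of integral one, and let
$\omega_\varepsilon$ be its dilate to scale $\varepsilon$, again of integral
one. Choose a continuous compactly supported $\chi$ with $0\le\chi\le\phi/4$
and $\int\chi\ge\frac18\int\phi$. As $\varepsilon\to0$,
\[
 \sup_X(1+\|X\|_F)^a\,|\chi*\omega_\varepsilon(X)-\chi(X)|\longrightarrow0,
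\]
by uniform continuity near the support of $\chi$ and the rapid decay of
$\omega$ away from it. By \eqref{eq:tail},
$\psi_1\coloneqq\chi*\omega_\varepsilon$ is at most $\phi/2$ for small
$\varepsilon$. The remainder $\phi-\psi_1$ is continuous, satisfies a bound
of the form \eqref{eq:tail}, and has at most $7/8$ of the mass. Iterating
proves the claim.

Let $\widehat\psi_i$ be supported in $\{\|\cdot\|_\op\le R_i\}$. Dilate the
comb to a measure $\Lambda_i$ of mean density one, carried by $\delta_iZ$,
with frequencies $\Xi/\delta_i$. Take $\delta_i$ so small that its nonzero
frequencies have $\sigma_{2s+1}\ge R_i+1$. The signed measure
$\eta_i\coloneqq\psi_i\Lambda_i-\psi_i\,dX$ has all moments finite, and
\[
 \widehat\eta_i=\sum_{\Xi\ne0}c_\Xi\,\widehat\psi_i(\,\cdot-\Xi/\delta_i)
\]
vanishes wherever $\sigma_{2s+1}<1$, by Weyl's inequality.

The image of $\eta_i$ under $X\mapsto\Omega(X)$ has Fourier transform
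$e^{-2\pi i\tr\Xi_1}\widehat\eta_i([\Xi_2,0])$ at the matrix with top and
bottom blocks $\Xi_1,\Xi_2$. It therefore satisfies the hypothesis of
Lemma~\ref{lem:fourier}. In particular, $\psi_i\Lambda_i$ has mass
$\int\psi_i$. Let $\mu$ be the image of the probability measure
$\sum_i\psi_i\Lambda_i$ under $X\mapsto\cS(X)$. Since $f_K$ is bounded,
summing the conclusion of Lemma~\ref{lem:fourier} over $i$ gives
Proposition~\ref{prop:equiv}(c).
\end{proof}

\subsection{Two combs}\label{sec:combs}

For $s=0$, a point mass proves part (iii); its order is zero by part (ii).
From now on let $r=2s$ with $2\le r<\ell\le m$.

\paragraph{A comb on affine subspaces.}
Let $\mathcal H$ consist of the $m\times\ell$ matrices whose entries, along
each antidiagonal, agree with a polynomial of degree less than $r$ in the
column index. There are $n-1$ antidiagonals, and one of length $d$
contributes $\min\{r,d\}$ dimensions. So $\mathcal H$ is a rational subspace
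of dimension $r(n-1)-r(r-1)=r(n-r)$.

Let $0\ne\Xi\in\mathcal H^\perp$. By polynomial interpolation, every nonzero
antidiagonal of $\Xi$ has at least $r+1$ nonzero entries. The rows and
columns through the nonzero entries of the first such antidiagonal form a
nonsingular triangular submatrix. Thus $\Xi$ has rank greater than $r$. By
compactness, $\sigma_{r+1}(\Xi)\ge c\|\Xi\|_F$ on $\mathcal H^\perp$ for some
$c>0$.

Haar measure on the subtorus $(\mathcal H+\Z^{m\times\ell})/\Z^{m\times\ell}$
has frequencies $\mathcal H^\perp\cap\Z^{m\times\ell}$. Its periodic lift is
therefore an $r$-comb, carried by countably many translates of $\mathcal H$.
Lemma~\ref{lem:comb} with $b=\ell$ gives the second assertion of part (iii).

\paragraph{A comb of the least dimension.}
To reach dimension $rm$, we take $b=m$ and use a lattice that stays away
from the singular matrices. By the classification of division algebras over
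$\mathbb Q$ \cite[Section~32]{reiner}, there is a central division algebra of
degree $m$ that splits over $\R$. One may take local invariants $1/m$ and
$-1/m$ at two primes and zero elsewhere. A subring that is a $\Z$-order in
this algebra embeds as a full lattice $\mathcal O\subset\R^{m\times m}$.
The determinant is the reduced norm, a nonzero integer on nonzero elements,
so
\begin{equation}\label{eq:nvd}
 |\det\Xi|\ge1\qquad\text{for all }0\ne\Xi\in\mathcal O .
\end{equation}

Fix a basis $B_1,\ldots,B_{m^2}$ of $\mathcal O$. The coordinates
$x_a\coloneqq\langle B_a,X\rangle$ modulo one define a torus. Put
\[
 \theta\coloneqq\frac r{m-r},\qquad
 \beta\coloneqq2\sum_a\|B_a\|_\op,\qquad
 \mathcal O_N\coloneqq\Bigl\{\sum_ak_aB_a:\ k_a\in\Z,\ |k_a|\le2N\Bigr\}.
\]
A nonzero $\Xi\in\mathcal O_N$ has $\sigma_1\le\beta N$. By \eqref{eq:nvd},
$1\le\sigma_1^r\sigma_{r+1}^{m-r}$, so $\sigma_{r+1}(\Xi)\ge(\beta N)^{-\theta}$.
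For $j=1,2,\ldots$, define recursively
\[
 M_j\coloneqq\sum_{i<j}\beta q_iN_i,\qquad
 N_j\coloneqq\lceil(M_j+2j)^j\rceil,\qquad
 q_j\coloneqq\lceil(M_j+1)(\beta N_j)^\theta\rceil .
\]
Then $N_j\to\infty$, $q_j=N_j^{\theta+o(1)}$, and $j=N_j^{o(1)}$. Suppose that
$\Xi_j\in\mathcal O_{N_j}$ for $j\le J$ are not all zero. Weyl's inequality,
applied to the last nonzero term, gives
\begin{equation}\label{eq:separated}
 \sigma_{r+1}\Bigl(\sum_{j\le J}q_j\Xi_j\Bigr)\ge1 .
\end{equation}

We now form a Riesz product from the Fej\'er--Korovkin kernels
\[
 F_N(y)\coloneqq\frac2{N+2}\Bigl|\sum_{k=0}^N\sin\frac{(k+1)\pi}{N+2}\,e^{2\pi iky}\Bigr|^2 .
\]
Each $F_N$ is a nonnegative trigonometric polynomial of degree $N$, with mean
one and first Fourier coefficient $\cos(\pi/(N+2))$. Consider
\[
 \prod_{j\le J}\ \prod_{a=1}^{m^2}F_{N_j}(q_jx_a).
\]
Its expansion has frequencies $\sum_jq_j\sum_ak_{ja}B_a$ with
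$|k_{ja}|\le N_j$. Applying \eqref{eq:separated} to differences shows that
distinct arrays $(k_{ja})$ give distinct frequencies. Consequently the
product is a probability density on the torus. Its nonzero frequencies have
$\sigma_{r+1}\ge1$, and its coefficient at $\pm q_jB_a$ is
$\cos(\pi/(N_j+2))$ for $j\le J$. These properties pass to a weak limit point
$\Lambda$ as $J\to\infty$. The periodic lift of $\Lambda$ is an $r$-comb.

It remains to bound its dimension. Since
$\dist(y,\Z)^2\le(1-\cos2\pi y)/8$,
\[
 \int\dist(q_jx_a,\Z)^2\,d\Lambda\le\frac{1-\cos(\pi/(N_j+2))}8\le N_j^{-2}.
\]
Let $Z_j$ be the closed set on which $\dist(q_jx_a,\Z)\le j/N_j$ for all $a$.
Chebyshev's inequality gives $\Lambda(Z_j^c)\le m^2/j^2$. By Borel--Cantelli,
$\Lambda$ is carried by $Z\coloneqq\bigcup_J\bigcap_{j\ge J}Z_j$. Each $Z_j$
is covered by $q_j^{m^2}$ cubes of side $2j/(q_jN_j)$, and
\[
 q_j^{m^2}\Bigl(\frac{2j}{q_jN_j}\Bigr)^\alpha
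 =N_j^{\,m^2\theta-\alpha(1+\theta)+o(1)}\longrightarrow0
 \qquad\text{for }\alpha>\frac{m^2\theta}{1+\theta}=rm .
\]
Thus $\dim_HZ\le rm$.

The map $X\mapsto\cS(X)$ is locally Lipschitz. Hence Lemma~\ref{lem:comb}
gives a law with $t(\mu)\ge h_{s+1}-1$ and $\dim\mu\le2sm$. Part (ii) gives
$\dim\mu\ge2sm$. It also excludes $t(\mu)\ge h_{s+1}$, since
$\min\{2s+2,\ell\}>2s$. This completes the proof of Theorem~\ref{thm:main}.
\qed

\section{Consequences for randomized sketches}\label{sec:consequences}

\subsection{The cost of exact agreement}

A \emph{linear program} for $x\mapsto\Omega^Tx$ is here a straight-line
sequence of additions, subtractions, and multiplications by real constants.
The program and its constants may depend on $\Omega$.

\begin{corollary}\label{cor:cost}
Suppose $t(\mu)\ge h_s$ with $s\ge1$. For $\mu$-almost every $\cS$ and every
basis matrix $\Omega$ of $\cS$, each linear program for $x\mapsto\Omega^Tx$
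uses at least $\min\{2s,\ell\}(n-\ell)$ multiplications.
\end{corollary}

\begin{proof}
There are countably many programs with $d$ unspecified constants. For each
one, $\range\Omega$ is a smooth function of the constants on the open set
where $\Omega$ has full rank. The spaces obtainable with $d$ multiplications
thus form a $\sigma$-compact set of Hausdorff dimension at most $d$.
Apply Theorem~\ref{thm:main}(ii).
\end{proof}

Every space has an echelon basis that needs at most $\ell(n-\ell)$
multiplications, so the corollary is exact when $2s\ge\ell$.

\paragraph{Examples.} Let $\ell\ge2$ and $n\ge3\ell$. A Gaussian Toeplitz
sketch has $n+\ell-1$ real parameters. A subsampled fixed transform with one
continuous random diagonal has $n$. Both numbers are less than $2(n-\ell)$.
These sketches therefore have order zero, and they keep order zero after
composition with any discrete random orthogonal transform.

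\subsection{Minimax optimal sketches}

For $p\ge2$, Epperly and Webber \cite[Theorems~3.2--3.3]{ew} show that every
sketch law satisfies
\begin{equation}\label{eq:minimax}
 \sup_A\E_\mu\mathcal R_k(A,\cS)\ge\frac{n-\ell}{n-k}\Bigl(1+\frac k{p-1}\Bigr),
\end{equation}
where $A$ ranges over inputs of full column rank, and that $\nu$ gives
equality. A law that gives equality is \emph{minimax optimal}.

\begin{theorem}\label{thm:minimax}
Let $k\ge2$, $p\ge2$, and $\ell=k+p\le n/2$. Every minimax optimal sketch law
satisfies \eqref{eq:ball} with $r=2$. The least dimension of such a law is
exactly $2(n-\ell)$.
\end{theorem}

\begin{proof}
Any law of positive order is minimax optimal, so Theorem~\ref{thm:main}(iii)
provides one of dimension $2(n-\ell)$. For the lower bound, let $\mu$ be
minimax optimal.

Let $W\in\R^{n\times k}$ have orthonormal columns, and put
$H\coloneqq W^TPW$. For $K^{-1}=I-(1-\varepsilon)WW^T$, the tail energy is
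$n-k$, and \eqref{eq:error} gives
$\cE=m-k+\tr(\varepsilon I+(1-\varepsilon)H)^{-1}$. Letting
$\varepsilon\downarrow0$, monotone convergence yields
\begin{equation}\label{eq:invtrace}
 (p-1)\,\E_\mu\tr H^{-1}\le k(n-k-1)\qquad\text{for every }W .
\end{equation}
In particular, $\tr H^{-1}$ is integrable over $\range W\in\Gr(k,n)$. So is
$\log\det H$, because $|\log\det H|\le\tr H^{-1}$.

We next recognize \eqref{eq:invtrace} as superharmonicity. Let $\Delta$ be
the Laplace--Beltrami operator on $\Gr(k,n)$. At the origin of the chart
$X\mapsto\range(W+W_\perp X)$, it is the Euclidean Laplacian. For $M\succ0$,
write $a=W^TMW$, $b=W^TMW_\perp$, and $d=W_\perp^TMW_\perp$. In this chart,
the quadratic Taylor term of the function $\log\det(W^TMW)$ is
\[
 \tr(a^{-1}X^TdX)-\tfrac12\tr\bigl[(a^{-1}(bX+X^Tb^T))^2\bigr]-\|X\|_F^2 .
\]
Averaging over a standard Gaussian $X$ gives
\[
 \tfrac12\Delta\log\det(W^TMW)
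 =\tr a^{-1}\tr d-\tr(a^{-2}bb^T)-\tr a^{-1}\tr(a^{-1}bb^T)-k(n-k).
\]
Take $M=P+\varepsilon I$ with $0<\varepsilon\le1$. Since
$bb^T\preceq W^TM^2W\preceq2a$, every term is dominated by a constant
multiple of $\tr H^{-1}$. As $\varepsilon\to0$, we have $a\to H$,
$bb^T\to H-H^2$, and $\tr d\to\ell-\tr H$. Hence, in the sense of
distributions,
\[
 \tfrac12\Delta\log\det H=(p-1)\tr H^{-1}-k(n-k-1).
\]
By \eqref{eq:invtrace}, the function $U(W)\coloneqq\E_\mu\log\det H$
satisfies $\Delta U\le0$. On a compact connected manifold this forces
$\Delta U=0$, so $U$ is constant almost everywhere. The constant is the
average of $U$, which does not depend on $\mu$.

Now fix $K\succ0$, and let $Z=K^{1/2}G$ with $G$ an $n\times k$ standard
Gaussian matrix. The law of $\range Z$ is absolutely continuous. Averaging
$U$ over it shows that $\E_G\log\det(Z^TPZ)$ is matched. Given $\cS$, the
matrix $Q^TZ$ has the law of $(Q^TKQ)^{1/2}G_0$, where $G_0$ is an
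$\ell\times k$ standard Gaussian matrix. Therefore
\[
 \E_G\log\det(Z^TPZ)=\E\bigl[f_K(\cT)\mid\cS\bigr]+\E\log\det(G_0^TG_0),
\]
where $\cT=\range(QG_0)$ is a uniform $k$-dimensional subspace of $\cS$.
Thus the law of $\cT$ satisfies Proposition~\ref{prop:equiv}(c), with $s=1$
and width $k$.

By condition (d), $\E[C_\kappa(BP_\cT)\mid\cS]$ is matched whenever $\kappa$
has at most two parts. The averaging formula for zonal polynomials
\cite[Theorem~7.2.5]{muirhead} states that
\[
 \E\bigl[C_\kappa(BP_\cT)\mid\cS\bigr]=\frac{C_\kappa(I_k)}{C_\kappa(I_\ell)}\,C_\kappa(BP).
\]
The ratio is positive because $k\ge2$. So $\cP_\kappa(P)$ is matched for
these $\kappa$, and Lemma~\ref{lem:ball} applies with $r=2$.
\end{proof}

\subsection{Rigidity in the spectral norm}

\begin{theorem}\label{thm:spectral}
If $\mu\ne\nu$, then some input $A$ of full column rank satisfies
\[
 \E_\mu\|(I-P_{A\cS})A\|_\op>\E_\nu\|(I-P_{A\cS})A\|_\op .
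\]
\end{theorem}

\begin{proof}
Suppose not. By \eqref{eq:onesided}, the two means agree on all such inputs.
For symmetric $H$, let $\lambda_H(\cS)\coloneqq\lambda_{\min}(Q_\perp^THQ_\perp)$.
Taking $K^{-1}=I+uH$ in \eqref{eq:error} shows that $(1+u\lambda_H)^{-1/2}$
is matched for all small $u>0$. No Taylor coefficient of $(1+x)^{-1/2}$ is
zero, so all moments of the bounded variable $\lambda_H$ are matched.
Hence $\mu\{\lambda_H>0\}=\nu\{\lambda_H>0\}$.

Given $X_0\in\R^{m\times\ell}$ and $\delta>0$, let $H$ represent the
quadratic form
\[
 (x,y)\longmapsto\delta^2\|y\|^2-\|x+X_0^Ty\|^2
 \qquad\text{on }\R^\ell\times\R^m .
\]
If $\cS$ is not of the form $\cS(X)$, then $\cS^\perp$ contains a nonzero
vector $(x,0)$, and $\lambda_H<0$. If $\cS=\cS(X)$ with
$X\in\R^{m\times\ell}$, then $\cS^\perp=\{(-X^Ty,y)\}$, and $\lambda_H>0$
exactly when $\|X-X_0\|_\op<\delta$.

So $\mu$ and $\nu$ agree on every operator-norm ball in this chart. Their
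convolutions with the uniform density on the ball of radius $\delta$
therefore coincide. Letting $\delta\to0$ shows that $\mu=\nu$ on the chart.
Since the chart has full $\nu$-measure, $\mu=\nu$.
\end{proof}

\subsection{A sketch from the cross product}\label{sec:cross}

We return to the opening example, with $n=7$ and $\ell=3$. We use the
following facts about the cross product on $\R^7$ \cite[Chapter~IV]{hl}.
Its symmetry group $G_2\subset O(7)$ is transitive on orthonormal pairs.
For such a pair, $u\times v$ is a unit vector orthogonal to $u$ and $v$, and
the span of the three vectors is closed under the product. These spans form
a manifold of dimension $8$. The form $\langle u\times v,x\rangle$ is a
signed sum of $7$ of the $35$ coordinate $3$-forms.

\begin{corollary}\label{cor:cross}
Let $g_1,g_2\in\R^7$ be standard Gaussian vectors and $\Pi$ a uniform signed
permutation, all independent. The law of
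$\cS=\Pi\operatorname{span}(g_1,g_2,g_1\times g_2)$ has order exactly $5$ and
dimension $8=2(n-\ell)$.
\end{corollary}

\begin{proof}
Let $\cT$ be a uniform plane in $\cS$, and let $w$ be a unit normal to $\cT$
in $\cS$. The Gaussian integral in \eqref{eq:path}, taken in polar
coordinates, gives
\[
 \frac1{J_u(Q)}=\E\bigl[\det(Q_\cT^TK_uQ_\cT)^{-3/2}\mid\cS\bigr],
\]
where $Q_\cT$ is an orthonormal basis of $\cT$. For fixed $\cT$, the
numerator $\partial_uJ_u([Q_\cT,w])$ is a quadratic form in $w$. So the mean
of $f_K$ depends only on the law of $\cT$ and on $\E[ww^T\mid\cT]$. Under
$\nu$, the plane is uniform and $\E[ww^T\mid\cT]=(I-P_\cT)/5$.

For our sketch, $G_2$-invariance shows that $\cT$ is uniform given $\Pi$, so
it is independent of $\Pi$. If $v_1,v_2$ is an orthonormal basis of $\cT$,
then $w=\pm\Pi(\Pi^Tv_1\times\Pi^Tv_2)$. In the average of
$\langle w,x\rangle^2$ over $\Pi$, the signs remove the cross terms between
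coordinate forms, and the permutation equalizes their weights. Hence
\[
 \E[\langle w,x\rangle^2\mid\cT]=\tfrac7{35}\|v_1\wedge v_2\wedge x\|^2
 =\tfrac15\|(I-P_\cT)x\|^2 .
\]
Thus $f_K$ is matched, and $t(\mu)\ge5$ by Proposition~\ref{prop:equiv}.
The law is carried by finitely many manifolds of dimension $8$, so
$\mu\ne\nu$. Theorem~\ref{thm:main}(i)--(ii) gives the claim.
\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{Does the first unmatched moment converge as the dimension grows?}

A law of positive order has $\rho_n=\ell/n$ and $D_n=0$. One might expect its
remaining moments to approach the Gaussian ones, uniformly over inputs, as
$n$ grows. They need not.

\begin{proposition}\label{prop:gap}
Fix $\ell$ and an integer $1\le s<\ell/2$. There are $c>0$ and, for all
large $n$, sketch laws $\mu_n$ of order $h_{s+1}-1$ and inputs $A_n$ such that
\[
 \E_{\mu_n}\mathcal R_k(A_n,\cS)^{h_{s+1}}-\E_\nu\mathcal R_k(A_n,\cS)^{h_{s+1}}\ge c
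 \qquad(1\le k\le\ell).
\]
The sketch differs from a Gaussian matrix only in the joint density of its
first $2s+1$ rows.
\end{proposition}

\begin{proof}
Let $\psi\ne0$ be a smooth radial function of compact support on
$\R^{(2s+1)\times\ell}$. Put $w\coloneqq\det(\partial\partial^T)^{s\ell+1}\psi$,
where $\partial$ is the matrix of partial derivatives. Then $\widehat w$ is a
nonzero constant times $\det(\Xi\Xi^T)^{s\ell+1}\widehat\psi(\Xi)$.
It is not identically zero, because $2s+1\le\ell$. It vanishes to order at
least $2s\ell+2$ at matrices of rank at most $2s$, because $\det(\Xi\Xi^T)$
is a sum of squares of maximal minors.

Add a small positive multiple of $w$ to the Gaussian density of the first
$2s+1$ rows $\Omega_1$. Keep the other rows independent and standard
Gaussian. By Lemma~\ref{lem:fourier} and Proposition~\ref{prop:equiv}, the
resulting law $\mu_n$ has order at least $h_{s+1}-1$ for every $n\ge2\ell$.

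The function $w$ is invariant under right multiplication by $O(\ell)$, so the
perturbation changes the law of $\Omega_1\Omega_1^T$. Let $W$ consist of the
first $2s+1$ coordinate vectors. By the law of large numbers,
\[
 nW^TPW=\Omega_1(\Omega^T\Omega/n)^{-1}\Omega_1^T\longrightarrow\Omega_1\Omega_1^T .
\]
So, in some dimension $n_0\ge2\ell$, the law of $W^TPW$ differs from its law
under $\nu$. Proposition~\ref{prop:equiv} and Lemma~\ref{lem:ball} then give
$t(\mu_{n_0})<h_{s+1}$. By \eqref{eq:onesided}, the moment of order $h_{s+1}$
exceeds its Gaussian value on some input $A_0$ of rank $n_0$.

For $n\ge n_0$, take $A_n=[A_0,0]$. Its error depends only on the first $n_0$
rows of the sketch, and its tail energies are those of $A_0$. The gap is
therefore independent of $n$.
\end{proof}

\subsection{Scope of the results}

Our lower bounds concern exact equality. They are consistent with the
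approximate agreement of fast sketches proved in \cite{yang}. The
constructions in Section~\ref{sec:combs} show that the dimension bound is
sharp, but they are not fast algorithms, and we do not claim that
Corollary~\ref{cor:cost} is attained for $2s<\ell$.

The law of least dimension is carried by a fractal set, and its closed
support may be larger. For laws carried by countably many smooth
submanifolds, the least dimension at order $h_{s+1}-1$ or higher lies between
$2s(n-\ell)$ and $2s(n-2s)$. These bounds differ by a factor less than two,
and their ratio tends to one as $n$ grows at fixed width. The cross product
attains the lower one for $(n,\ell)=(7,3)$. We do not know whether smooth
families can always attain it.

\section*{Use of AI}
The results and text of this paper were produced by an AI system. The proofs
have not been machine-checked, and no numerical experiments were run.

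\end{document}
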